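# The Largest Information Gain from Interaction in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Han and Qian showed that in an $n$-armed bandit with one best arm, interaction can multiply the mutual information by $\Theta(\log n)$. We prove that no instance does better, even in the leading constant. For any $n$ reward distributions placed in random order, and any time budget, the gain is at most $(1+o(1))\log n$, and their instance attains this value. Up to constants, their instance is also extremal throughout the initial learning period. The proof settles their conjecture on stopping times. For Gaussian arms with an arbitrary exchangeable prior, interaction raises the information from $J$ to at most $(\frac32+o(1))J\log(n/J)$ as $n/J\to\infty$, and the constant $\frac32$ is optimal.

## 1 Introduction

Fix $n\ge2$ distributions $P_1,\dots,P_n$ on a common standard Borel space, not all equal, and hide them behind $n$ arms using a uniformly random permutation $\sigma$. A pull of arm $\sigma(k)$ returns a fresh sample from $P_k$, and we call $k$ the *label* of that arm. The learner knows the instance $(P_1,\dots,P_n)$ but not $\sigma$. Let $\mathcal H_t$ be the history after $t$ pulls, including the learner's random seed. We compare
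$$
I_t^\star=\sup_{\text{interactive}}I(\sigma;\mathcal H_t),\qquad I^\star_{t,\mathrm{NI}}=\sup_{\text{non-interactive}}I(\sigma;\mathcal H_t),
$$
and call their ratio the *gain from interaction*.

Gu, Han and Qian (2025) studied the *one-best-arm instance*, where $P_1=\mathrm{Ber}(\frac{1+\Delta}2)$ and all other $P_k$ equal $\mathrm{Ber}(\frac{1-\Delta}2)$. Here information about $\sigma$ is the same as information about the best arm. Their Theorem 1.1 and Appendix B give, for $\Delta\le\frac12$ and $1\le t\le n/\Delta^2$,
$$
I^\star_{t,\mathrm{NI}}\asymp\frac{t\Delta^2}n,\qquad \frac{I_t^\star}{I^\star_{t,\mathrm{NI}}}\asymp\min\{1+t\Delta^2,\ \log n\}.\tag{1}
$$
We ask whether another instance gives a larger separation. There are three reasons to ask.

1. *Sample complexity suggests that it should.* With unequal gaps, non-interactive best arm identification can need polynomially more samples than interactive identification (Jamieson et al., 2013).
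2. *The known converse is tied to the example.* It compares the bandit with a dummy model whose arms are all identical. A general instance may be far from every such model. The comparison also fails when the budget holds only in expectation, a case that Gu, Han and Qian left as a conjecture.
3. *Non-interactive information is easier to bound.* A universal limit on the gain turns each non-interactive calculation into a converse for all algorithms.

**Notation and terminology.** Logarithms are natural. The symbols $\lesssim,\asymp,O(\cdot)$ and $C$ involve universal constants only, while $C_\varepsilon$ may depend on $\varepsilon$. Constants may change between lines. We write $\mathsf H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, so that $\mathsf H^2\le\mathrm{KL}$, and $f(u)=u\log u-u+1$. *Round robin* pulls every arm $\lfloor t/n\rfloor$ or $\lceil t/n\rceil$ times. "Achievability" means a lower bound on the gain, and "converse" an upper bound.

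### 1.1 Main results and discussions

Our main result determines the largest possible gain.

**Theorem 1.1.** *As $n\to\infty$,*
$$
\sup_{P_1,\dots,P_n}\ \sup_{t\ge1}\ \frac{I_t^\star}{I^\star_{t,\mathrm{NI}}}=(1+o(1))\log n.
$$
*The one-best-arm instance with $\Delta=1/\log n$ and $t=n$ attains this asymptotic value.*

The rewards may be high-dimensional, heavy-tailed or mutually singular. The next result shows that the whole curve in (1) is extremal. Let $I^\star_{t,\mathrm E}$ be the optimal information when the learner may stop at any stopping time of mean at most $t$.

**Theorem 1.2.** *Let $n\ge2$ and $t\ge1$.*

*(a) For $0<\Delta\le1$, the largest gain among instances with $\max_{j,k}\mathsf H^2(P_j,P_k)\le\Delta^2$ is of order $\min\{1+t\Delta^2,\log n\}$.*

*(b) Every instance satisfies $I^\star_{t,\mathrm E}\lesssim I^\star_{t,\mathrm{NI}}\log n$.*

Part (b) contains the conjecture of Gu, Han and Qian (see Section 4.2).

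The gain can be larger if the instance itself is random. For Gaussian rewards we determine by how much.

**Theorem 1.3.** *Let arm $a$ have rewards $\mathcal N(\theta_a,1)$, where $\theta\in\mathbb R^n$ has any exchangeable prior, and measure information about $\theta$. Let $t$ be a multiple of $n$, and suppose $J=I^\star_{t,\mathrm{NI}}\in(0,\infty)$. For every $\varepsilon>0$,*
$$
I_t^\star\le\Big(\frac32+\varepsilon\Big)J\log\Big(1+\frac nJ\Big)+C_\varepsilon J.
$$
*The constant $\frac32$ cannot be lowered. Some priors, with exponentially small $J$, have gain $\Omega(n)$.*

The converse separates the labels by how often they are pulled. Labels that receive about their share of the budget yield little gain. Each of the few remaining labels yields up to $\log n$ nats if it is located. We show that, up to negligible errors, *the probability of locating a label interactively is at most that label's share of the round-robin information*. Two tools are needed.

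1. A Hellinger bound in which each arm may be charged under either of two environments. When two labels are swapped, it charges both arms to the less frequently pulled label.
2. A bound on the speed of sequential search. The usual change of measure limits the speed of finding a $P$ among $Q$'s by $\mathrm{KL}(Q\|P)$. Round robin, however, sees only a truncated form of $\mathrm{KL}(P\|Q)$. A potential built from the minimum of the likelihood ratio gives the required direction.

### 1.2 Related work

**Gains from adaptivity.** The closest work is Gu, Han and Qian (2025). Their algorithm, and their comparison of KL with Hellinger distance following Yang and Barron (1998), are both used below. Logarithmic limits on adaptive sensing are known for sparse signals (Arias-Castro et al., 2013; Castro, 2014). Krause and Guestrin (2007) bound the advantage of sequential design for Gaussian processes by the entropy of the hyperparameters. We know of no earlier bound of order $\log n$ on the information gain for general bandit instances.

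**Search and best arm identification.** Doerks et al. (2026) find exactly optimal fixed-horizon strategies for locating one drifting Brownian coordinate. Aronow et al. (2026) and Yao et al. (2026) resolve the gap-entropy conjecture for best arm identification. These results concern success probability and sample complexity.

**Converse techniques.** Swapping two arms of a permuted instance is the idea of Simchowitz et al. (2017). Lemma 3.3 is a two-sided relative of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). Bounding entropy by transpositions, one label at a time, follows the log-Sobolev argument of Lee and Yau (1998). The rate $\beta$ in Lemma 3.6 is a form of the $L$-number of Lorden (1977), and the inequality $\beta\le\mathrm{KL}$ is classical. We prove the truncated form we need from the recursion of Lindley (1952). Lemma 3.1 is an elementary relative of the approximate independence of permutation mixtures (Han and Niles-Weed, 2024).

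### 1.3 Organization

Section 2 gives the extremal examples. Section 3 proves the converses of Theorems 1.1 and 1.2. Section 4 discusses the assumptions. Appendix A proves the converse of Theorem 1.3, and Appendix B contains one deferred calculation.

## 2 Achievability

All examples use the same search. Visit the arms in order, pull each until a stopping rule $\tau\ge1$ drops it, and halt after $u$ pulls or when no arm is left. The last arm pulled is the *candidate*.

**Lemma 2.1.** *Suppose one uniformly placed arm has law $P$ and the others have law $Q$. If $\mathbb E_Q\tau\le c$ and $P(\tau=\infty)\ge q$, the candidate is the special arm with probability at least $uq/(u+nc)$.*

**Proof.** Let $\tau_1,\tau_2,\dots$ be independent copies of $\tau$ under $Q$, and let $\kappa=\min\{i:\tau_1+\dots+\tau_i\ge u\}$. The special arm is reached with probability $y=\mathbb E[\kappa\wedge n]/n$. It is then kept forever with probability at least $q$. Wald's identity gives $cny\ge u\,\mathbb P(\kappa\le n)\ge u(1-y)$. ∎

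Suppose an event has probability $p$ under the joint law of the environment and the history, and at most $p'$ under the product of their marginals. Then data processing gives
$$
I_t^\star\ge p\log\frac p{ep'}.\tag{2}
$$
We bound non-interactive information by the expected KL divergence from the model with no special arm.

**Theorem 1.1.** In the one-best-arm instance, drop an arm once its failures outnumber its successes. The gambler's ruin formulas give $c=1/\Delta$ and $q=2\Delta/(1+\Delta)$. With $u=t=n$, the candidate is correct with probability at least $2\Delta^2/(1+\Delta)^2$. For $\Delta=1/\log n$, inequality (2) with $p'=1/n$ yields $I_t^\star\ge(2-o(1))\Delta^2\log n$. On the other hand,
$$
I^\star_{t,\mathrm{NI}}\le\Delta\log\frac{1+\Delta}{1-\Delta}=(2+o(1))\Delta^2.
$$

**Theorem 1.2(a).** Apply (1) with gap $\min\{\Delta/2,\sqrt{n/t}\}$.

**Theorem 1.3.** Take $t=n$. For $0<\Delta\le1$, drop an arm once its rewards satisfy $\sum_i(X_i-\Delta/2)\le-\Delta^{-1/2}$. For mean zero the expected overshoot is at most $2$, so Wald's identity allows $c=2(\Delta^{-1/2}+2)/\Delta$. For any mean at least $\Delta$, the supermartingale $\exp(-\Delta\sum_i(X_i-\Delta/2))$ allows $q=1-e^{-\sqrt\Delta}$. As $\Delta\to0$, we have $c\to\infty$ and $q/c\sim\Delta^2/2$.

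Let one uniformly placed arm have a mean uniform on $[\Delta,\Delta+\Delta^2]$, and let all other means be zero. Then $J\le\Delta^2(1+\Delta)^2/2$. Search for $\lfloor(1-\Delta)n\rfloor$ pulls, and use the rest to estimate the candidate's mean. Consider the event that the candidate is special and the estimate is within $n^{-1/2}\log n$ of its mean. Letting $n\to\infty$ and then $\Delta\to0$, this event has $p\ge(1-o(1))\Delta^2/2$ and $p'=n^{-3/2+o(1)}$. By (2), the constant $\frac32$ is necessary.

Finally, with probability $\alpha=e^{-n}$ let one uniformly placed arm have mean $1$. All other means are zero, so $J\le\alpha/2$. Search with $\Delta=1$ for half the budget. Spend the other half on the candidate, and accept it if these rewards average more than $\frac12$. The event that the candidate is accepted and has mean $1$ has $p\asymp\alpha$ and $p'\le\alpha e^{-\Omega(n)}$. Hence $I_t^\star\gtrsim\alpha n$ for large $n$.

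## 3 Converse

Fix an algorithm with history $\mathcal H$, and let $\mathbb P$ be the law of $(\sigma,\mathcal H)$. Let $N(a)$ be the number of pulls of arm $a$, and set
$$
N_k=N(\sigma(k)),\qquad t_k=\mathbb EN_k,\qquad s=t/n.
$$
Up to and including Proposition 3.4, we assume only $\sum_kt_k\le t$, so stopping times are allowed.

We use three elementary inequalities. For $0\le F\le1$, $K\ge2$ and $r\ge0$,
$$
\mathbb E_\mu F\le(1+\varepsilon)\mathbb E_{\mu'}F+(1+1/\varepsilon)\mathsf H^2(\mu,\mu'),\tag{3}
$$
$$
f(u)\lesssim(\sqrt u-1)^2\log K\qquad(0\le u\le K),\tag{4}
$$
$$
\mathbb E_\mu\Big[r\wedge\log\frac{d\mu}{d\mu'}\Big]\le(3+4r)\,\mathsf H^2(\mu,\mu').\tag{5}
$$
The first follows from the triangle inequality in $L^2$, and the second is calculus. For the third, integrate $r\wedge(-2\log y)\le2(1-y)+(2+4r)(1-y)^2$ at $y=\sqrt{d\mu'/d\mu}$.

### 3.1 The non-interactive benchmark

Let $\nu\in\{\lfloor s\rfloor,\lceil s\rceil\}$ be random with mean $s$. Let $P^{(s)}$ be the law of a list of $\nu$ independent samples from $P$. Define
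$$
R=\frac1n\sum_kP_k^{(s)},\qquad D_k=\mathrm{KL}(P_k^{(s)}\|R),\qquad D=\sum_kD_k.
$$
For a distribution $Q$, called the *center*, define
$$
h_k=\mathsf H^2(P_k,Q),\qquad d_k=1\wedge sh_k,\qquad\bar d=\frac1n\sum_kd_k.
$$
We have $\mathsf H^2(P_k^{(s)},Q^{(s)})=2\mathbb E[1-(1-h_k/2)^\nu]$. This equals $sh_k$ if $s<1$. Otherwise it lies between $2(1-e^{-sh_k/4})$ and $2\wedge sh_k$. With convexity, we get
$$
d_k\lesssim\mathsf H^2(P_k^{(s)},Q^{(s)})\le2d_k,\qquad\mathsf H^2(R,Q^{(s)})\le2\bar d.\tag{6}
$$

**Lemma 3.1.** *(a) Round robin gathers information at least $c_nD$, where $c_n\ge1/n$ depends only on $n$ and $c_n\to1$. In particular $D\lesssim I^\star_{t,\mathrm{NI}}$.*

*(b) Some center $Q\in\{P_1,\dots,P_n\}$ satisfies $n\bar d\lesssim D$.*

**Proof.** (a) Let $\lambda_a$ be the label of arm $a$ and $X_a$ its rewards. For any ordering of the arms, the chain rule gives $I(\sigma;X)\ge\sum_aI(\lambda_a;X_a\mid\lambda_{<a})$.

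Fix an arm $a$ with $b$ pulls. Put $\mu_k=P_k^{\otimes b}$, let $\bar\mu$ be the average of the $\mu_k$, and set $i_a=\frac1n\sum_k\mathrm{KL}(\mu_k\|\bar\mu)$. Then $\sum_ai_a=D$. If $m$ labels remain unrevealed at arm $a$, they form a uniform $m$-set $U$. The term of arm $a$ equals $i_a-\mathbb E\,\mathrm{KL}(\bar\mu_U\|\bar\mu)$, where $\bar\mu_U$ is the average over $U$. For $n\ge3$,
$$
\mathbb E\,\mathrm{KL}(\bar\mu_U\|\bar\mu)\le\mathbb E\,\chi^2(\bar\mu_U\|\bar\mu)\le\frac1{mn}\sum_k\chi^2(\mu_k\|\bar\mu)\le\frac{n\,i_a}{m(\log n-1)}.
$$
The second step is the variance bound for sampling without replacement. The third holds because $d\mu_k/d\bar\mu\le n$ and $f(u)/(u-1)^2$ is decreasing.

The term of arm $a$ is also nonnegative, and equals $i_a$ when $m=n$. Averaging over orderings makes $m$ uniform on $\{1,\dots,n\}$, which proves (a).

(b) Take $Q=P_j$ with $D_j\le D/n$. Then $\mathsf H^2(P_k^{(s)},Q^{(s)})\le2D_k+2D/n$. Sum over $k$ and use (6). ∎

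For a set $S$ of labels, write $\sigma_S$ for their positions.

**Lemma 3.2 (Lightly pulled labels).** *If $M\ge1$ and $S=\{k:t_k>Ms\}$, then $I(\sigma;\mathcal H\mid\sigma_S)\le3MD$.*

**Proof.** Let $b=\lfloor s\rfloor\vee1$. Draw each arm's rewards in blocks of $b$ as they are needed, and add all drawn blocks to the history. Given $\sigma_S$, use the following reference environment. The arms $\sigma(k)$, $k\in S$, are unchanged, and all other arms return independent blocks from $\bar\mu=\frac1n\sum_jP_j^{\otimes b}$. The variational formula for mutual information and the chain rule give
$$
I(\sigma;\mathcal H\mid\sigma_S)\le\sum_{k\notin S}\mathbb E\lceil N_k/b\rceil\;\mathrm{KL}(P_k^{\otimes b}\|\bar\mu).
$$
If $s<1$, the $k$-th term is $t_kD_k/s\le MD_k$. If $s\ge1$, it is at most $(1+2M)D_k$, since $s/2\le b\le\nu$. ∎

### 3.2 Swapping two labels

**Lemma 3.3.** *Run one algorithm in two environments, where arm $a$ has laws $\mu_a$ and $\mu_a'$. Let $g_a=\mathsf H^2(\mu_a,\mu'_a)$. The laws $\mathbb M,\mathbb M'$ of the two histories satisfy*
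$$
\mathsf H^2(\mathbb M,\mathbb M')\le12\sum_a\min\big\{\mathbb E_{\mathbb M}[1\wedge g_aN(a)],\ \mathbb E_{\mathbb M'}[1\wedge g_aN(a)]\big\}.
$$

**Proof.** It suffices to treat a finite horizon and let it grow. Put $\phi(p,q)=pq/(p+q)\le p\wedge q$. We follow the potential $\Phi=\int\phi(d\mathbb M,d\mathbb M')$ as the history is revealed. It starts at $\frac12$, and at the end
$$
\frac12-\Phi=\frac14\int\frac{(d\mathbb M-d\mathbb M')^2}{d\mathbb M+d\mathbb M'}\ge\frac14\mathsf H^2(\mathbb M,\mathbb M').
$$
For $p+q=1$, direct calculation gives
$$
\phi(p,q)-\int\phi(p\,d\mu_a,q\,d\mu_a')=p^2q^2\int\frac{(d\mu_a-d\mu_a')^2}{p\,d\mu_a+q\,d\mu_a'}\le2(p\wedge q)\,g_a.
$$
By homogeneity, pulling arm $a$ on a set $B$ of histories lowers $\Phi$ by at most $2g_a\min\{\mathbb M(B),\mathbb M'(B)\}$.

Mark a history just before the first pull that would make $g_aN(a)>1$ for some $a$. Before marking, arm $a$ lowers $\Phi$ by at most $2\mathbb E[1\wedge g_aN(a)]$, under either law. The histories marked because of arm $a$ carry potential at most $\Pr(g_aN(a)>1)\le\mathbb E[1\wedge g_aN(a)]$, again under either law. They cannot lose more than they carry. Summing these losses proves the lemma. ∎

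Let $\eta_{jk}$ be the squared Hellinger distance between the laws of $(\sigma,\mathcal H)$ and $(\sigma\circ(jk),\mathcal H)$. The environments $\sigma$ and $\sigma\circ(jk)$ differ at two arms. In Lemma 3.3, charge each of these arms under the environment where it carries label $j$. Averaging over $\sigma$, and using symmetry in $j$ and $k$, gives
$$
\eta_{jk}\le24\min\{1,\ (t_j\wedge t_k)\,\mathsf H^2(P_j,P_k)\}.\tag{7}
$$
Take the center of Lemma 3.1(b). Since $\mathsf H^2(P_j,P_k)\le2h_j+2h_k$, we have $\eta_{jk}\le48[(1\wedge h_kt_j)+(1\wedge h_jt_k)]$. By concavity, $\frac1n\sum_j(1\wedge h_kt_j)\le d_k$. Therefore
$$
\frac1n\sum_{j,k}\eta_{jk}\le96\,n\bar d\lesssim D.\tag{8}
$$

Now fix $M,K\ge2$ and let $S=\{k:t_k>Ms\}$, so that $|S|\le n/M$. For $k\in S$, put $S_k=\{j\in S:j<k\}$ and $m_k=n-|S_k|$. Let $\pi^k$ be the posterior of $\sigma(k)$ given $(\mathcal H,\sigma_{S_k})$. Define a list of likely positions and its success probability:
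$$
\Lambda_k=\{a:m_k\pi^k_a>K\},\qquad e_k=\mathbb P(\sigma(k)\in\Lambda_k).
$$

**Proposition 3.4.** *We have $I(\sigma;\mathcal H)\le(3M+C\log K)D+\log n\sum_{k\in S}e_k$.*

**Proof.** Fix $k\in S$, and write $m=m_k$ and $\pi=\pi^k$. Sums over $a$ run over the $m$ unrevealed arms. Use (4) outside $\Lambda_k$, and $f(u)\le u\log n$ inside it:
$$
I(\sigma(k);\mathcal H\mid\sigma_{S_k})=\mathbb E\frac1m\sum_af(m\pi_a)\le C\log K\cdot\mathbb E\frac1m\sum_a(\sqrt{m\pi_a}-1)^2+e_k\log n.
$$
The last expectation is the squared Hellinger distance between the laws of $(\sigma_{S_k},\sigma(k),\mathcal H)$ and $(\sigma_{S_k},\sigma(j),\mathcal H)$, where $j$ is uniform outside $S_k$. By convexity and data processing, it is at most $\frac1m\sum_j\eta_{jk}\le\frac2n\sum_j\eta_{jk}$. Sum over $k\in S$, apply (8), and add Lemma 3.2. ∎

**Converse of Theorem 1.2.** Take $M=2$ and $K=n$. All lists are empty, so
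$$
I(\sigma;\mathcal H)\lesssim D\log n.\tag{9}
$$
With Lemma 3.1(a), this proves (b) and the $\log n$ bound in (a).

For the other bound in (a) the budget is fixed, so $N_k/t\in[0,1]$. By (3) and (7),
$$
t_k\le2t_j+2t\eta_{jk}\le(2+48t\Delta^2)\,t_j .
$$
Choosing $j$ with $t_j\le s$ shows that $S$ is empty for $M=2+48t\Delta^2$. Lemmas 3.2 and 3.1(a) finish the proof. ∎

### 3.3 Replacing one label

From now on the budget is fixed. Let $Q$ be any center. Let $\mathbb Q_k$ be the law of $(\sigma,\mathcal H)$ when the same algorithm runs with $P_k$ replaced by $Q$. The replaced arm cannot be treated much differently from an average arm.

**Lemma 3.5.** *Let $0<\varepsilon\le\frac14$, and let $S'$ be a set of at most $\varepsilon n$ labels with $k\notin S'$. If $F_1,\dots,F_n\in[0,1]$ are functions of $(\mathcal H,\sigma_{S'})$, then*
$$
\mathbb E_{\mathbb Q_k}F_{\sigma(k)}\le\frac{1+6\varepsilon}n\,\mathbb E_{\mathbb Q_k}\sum_aF_a+C_\varepsilon\bar d.
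$$
*Consequently, for every $T>0$,*
$$
\mathbb E_{\mathbb Q_k}[N_k\wedge T]\le(1+6\varepsilon)s+C_\varepsilon T\bar d,\qquad\mathsf H^2(\mathbb P,\mathbb Q_k)\lesssim d_k+\bar d.\tag{10}
$$

**Proof.** At least $(1-2\varepsilon)n$ labels $j\notin S'$ satisfy $\mathbb E_{\mathbb Q_k}N_j\le s/\varepsilon$. For each of them, (3) and (7), applied to the modified instance, give
$$
\mathbb E_{\mathbb Q_k}F_{\sigma(k)}\le(1+\varepsilon)\mathbb E_{\mathbb Q_k}F_{\sigma(j)}+C_\varepsilon d_j.
$$
Average over these $j$, and use $\frac{1+\varepsilon}{1-2\varepsilon}\le1+6\varepsilon$.

The choice $F_a=1\wedge(N(a)/T)$ gives the first part of (10). If $h_k>0$, taking $T=1/h_k$ and $\varepsilon=\frac14$ yields $\mathbb E_{\mathbb Q_k}[1\wedge h_kN_k]\lesssim d_k+\bar d$. Lemma 3.3 then gives the second part, which is trivial if $h_k=0$. ∎

Next we bound the speed of sequential search. Put $\psi(\ell)=(\ell-1-\log\ell)\mathbf 1\{\ell\ge1\}$.

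**Lemma 3.6.** *Let $P,Q$ be mutually absolutely continuous, with $\rho=dP/dQ$ and $h=\mathsf H^2(P,Q)$. Let $L_m$ be the likelihood ratio of $m$ samples. There is a number $\beta=\beta(P,Q)\ge0$ such that:*

*(a) $\mathbb E_Q\psi(L_N)\le\beta\,\mathbb E_QN$ for every bounded, possibly randomized, stopping time $N$;*

*(b) $\beta\le\mathbb E_P\log(\rho\wedge A)+16h/A$ for every $A\ge4$. In particular, $\beta\lesssim h$.*

**Proof.** Let $Z$ have the law of $\inf_{m\ge0}L_m$ under $P$. Since $1/L_m$ is a mean-one martingale, Ville's inequality gives $\Pr(Z\le u)\le u$. In unmarked expectations, $\rho$ is drawn under $P$ independently of $Z$. Conditioning on the first sample shows that $1\wedge\rho Z$ has the same law as $Z$. Define
$$
\beta=\mathbb E\Big(1-\frac1{\rho Z}\Big)_+,\qquad U(\ell)=\mathbb E\Big(\ell-\frac1Z\Big)_+ .
$$

(a) We have $U(1)=0$. Also $U\ge\psi$, because $U(\ell)\ge\int_1^\ell(1-1/y)\,dy$ for $\ell\ge1$. A change of measure gives
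$$
\mathbb E_QU(\ell\rho)=\mathbb E\Big(\ell-\frac1{\rho Z}\Big)_+\le\mathbb E\Big(\ell-\frac1{1\wedge\rho Z}\Big)_++\beta=U(\ell)+\beta.
$$
Thus $U(L_m)-\beta m$ is a supermartingale under $Q$, and (a) follows by optional stopping.

(b) Let $V=\log(\rho Z)$ and $V'=\log((\rho\wedge A)Z)$. Then
$$
\beta\le\mathbb E[1\wedge V_+]\le\mathbb EV'_++P(\rho>A)\Pr(Z<e/A).
$$
The identity in law gives $\mathbb EV_-=-\mathbb E\log Z$. Hence
$$
\mathbb EV'_+=\mathbb E_P\log(\rho\wedge A)+\mathbb E[V'_--V_-].
$$
The last term is at most $P(\rho>A)\,\mathbb E(\log(AZ))_-\le P(\rho>A)/A$. Moreover $P(\rho>A)\le4\,\mathbb E_P(1-\rho^{-1/2})^2=4h$. The total error is therefore at most $4(e+1)h/A\le16h/A$. Taking $A=4$ and using (5) gives $\beta\lesssim h$. ∎

The truncation in (b) lets us pass from $Q^{(s)}$ to the nearby mixture $R$. The calculation is in Appendix B.

**Lemma 3.7.** *Let $P_k,Q$ be mutually absolutely continuous, with $sh_k<4$. For every $\varepsilon>0$,*
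$$
s\,\beta(P_k,Q)\le D_k+\varepsilon d_k+C_\varepsilon\bar d.
$$

We can now bound an interactive probability by non-interactive information.

**Proposition 3.8.** *Let $P_k,Q$ be mutually absolutely continuous. For every $\varepsilon>0$ and every event $E$ determined by $(\sigma,\mathcal H)$,*
$$
\mathbb P(E)\le D_k+\varepsilon d_k+C_\varepsilon\big(\mathbb Q_k(E)+\bar d\big).
$$

**Proof.** The case $h_k=0$ is trivial. If $sh_k\ge4$, then $s\ge2$, and the triangle inequality with (6) gives
$$
\tfrac54\le2(1-e^{-1})\le\mathsf H^2(P_k^{(s)},Q^{(s)})\le\tfrac54D_k+10\bar d.
$$
So $1\le D_k+8\bar d$, which suffices.

Assume now that $0<sh_k<4$, so that $sh_k\le4d_k$, and let $\varepsilon\le\frac14$. Choose $c_\varepsilon\ge1$ such that $\ell\le(1+\varepsilon)\psi(\ell)+c_\varepsilon$ for all $\ell\ge0$. Put $T=\lceil c_\varepsilon/(\varepsilon h_k)\rceil$ and $N=N_k\wedge T$.

Condition on $\sigma$, the seed, and the reward sequences of all other labels. Then $N$ is a stopping time for the rewards of label $k$, and the event $E'=E\cup\{N_k\ge T\}$ is determined at time $N$. With $\beta=\beta(P_k,Q)$, Lemma 3.6(a) and Markov's inequality give
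$$
\begin{aligned}
\mathbb P(E)\le\mathbb E_{\mathbb Q_k}[L_N\mathbf 1_{E'}]
&\le(1+\varepsilon)\beta\,\mathbb E_{\mathbb Q_k}N+c_\varepsilon\mathbb Q_k(E')\\
&\le\big((1+\varepsilon)\beta+\varepsilon h_k\big)\mathbb E_{\mathbb Q_k}N+c_\varepsilon\mathbb Q_k(E).
\end{aligned}
$$
Insert (10), and use $\beta\lesssim h_k$ and $h_kT\le C_\varepsilon$. The right side is at most $s\beta+O(\varepsilon)d_k+C_\varepsilon(\mathbb Q_k(E)+\bar d)$. Apply Lemma 3.7 and rescale $\varepsilon$. ∎

### 3.4 The sharp constant

**Converse of Theorem 1.1.** We may assume that the $P_k$ are mutually absolutely continuous. Indeed, replace each by $(1-\gamma)P_k+\frac\gamma n\sum_jP_j$. For every algorithm, this moves the law of $(\sigma,\mathcal H)$ by at most $t\gamma$ in total variation. Since $\sigma$ takes finitely many values, $I_t^\star$ and $I^\star_{t,\mathrm{NI}}$ converge to their original values as $\gamma\to0$.

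Fix $\varepsilon\le\frac14$, take the center of Lemma 3.1(b), and let $M=\sqrt{\log n}\ge4$. Fix $k\in S$. By the definition of the list, $K|\Lambda_k|/n\le\pi^k(\Lambda_k)$. So this variable lies in $[0,1]$ and has $\mathbb P$-mean at most $e_k$. By (3) and (10), its $\mathbb Q_k$-mean is $O(e_k+d_k+\bar d)$. Lemma 3.5, with parameter $\frac14$, $S'=S_k$ and $F_a=\mathbf 1\{a\in\Lambda_k\}$, then gives
$$
\mathbb Q_k(\sigma(k)\in\Lambda_k)\lesssim\frac{e_k+d_k}K+\bar d.
$$
Apply Proposition 3.8 to this event, and choose $K$ large in terms of $\varepsilon$. We obtain
$$
(1-\varepsilon)e_k\le D_k+2\varepsilon d_k+C_\varepsilon\bar d.
$$
Since $|S|\le n/M$ and $n\bar d\lesssim D$, summing gives $\sum_{k\in S}e_k\le(1+O(\varepsilon)+C_\varepsilon/M)D$. Proposition 3.4 now yields
$$
I(\sigma;\mathcal H)\le\Big((1+O(\varepsilon))\log n+C_\varepsilon\sqrt{\log n}\Big)D.
$$
Finally, $D\le I^\star_{t,\mathrm{NI}}/c_n$ with $c_n\to1$. No constant depends on the instance or on $t$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

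## 4 Discussions

### 4.1 Partial symmetry is not enough

The converse uses invariance under every transposition. Giving all arms the same marginal prior does not suffice.

**Proposition 4.1.** *For $n=m^2$ with $m$ even, some prior on the arrangements of a fixed instance has identical marginals and gain $\Omega(\sqrt n/\log n)$ at $t=n$.*

**Proof.** Split the arms into $m$ blocks of size $m$, and choose one block uniformly. Half of its arms, chosen uniformly, have law $\mathrm{Ber}(\frac{1+\Delta}2)$ and half have law $\mathrm{Ber}(\frac{1-\Delta}2)$, where $\Delta^2=1/m$. All other arms always return $2$.

A non-interactive pull hits the chosen block with probability $1/m$. Given the block, such a hit yields at most $\Delta^2$ nats. Hence $I^\star_{t,\mathrm{NI}}\le\log m+1$. An interactive learner finds the block in $m$ pulls, and then pulls each of its arms $m-1$ times. By Lemma 3.1 applied to the block, this yields $\Omega(m)$ nats. ∎

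### 4.2 Budgets that hold in expectation

Gu, Han and Qian (2025, Section 4.3) proved $I^\star_{t,\mathrm E}\gtrsim t\Delta^2\log n/n$ for their instance, when $t\le n/\Delta^2$ and $\Delta$ is bounded away from $1$. They conjectured a matching converse. The obstacle was that the expected budget can be infinite under the dummy model.

Inequality (9) avoids this obstacle, since it only uses pull counts under the true prior. It holds for every real $t>0$. For their instance,
$$
D\le\sum_k\mathrm{KL}(P_k^{(s)}\|P_2^{(s)})=s\,\mathrm{KL}(P_1\|P_2)\lesssim\frac{t\Delta^2}n,
$$
so the conjecture holds.

### 4.3 Remaining questions

Section 3.3 uses the fixed budget, so we do not determine the sharp constant in Theorem 1.2(b). Our results also concern information about the whole environment. We do not know whether the same bound holds, on every instance, for information about the best arm alone.

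## A Converse for Exchangeable Gaussian Priors

The bound in Theorem 1.3 increases with $J$, so we may take $J$ to be the round-robin information. Put $x=J/n$. Let $Y_a=\theta_a+Z_a/\sqrt s$, where the $Z_a$ are standard Gaussians independent of everything else. Then $I(\theta;Y)=J$.

**Two crude bounds.** Compare the likelihood of the rewards of arm $a$ under $\theta_a$ with their likelihood under the prior $\mathcal N(Y_a,1/s)$. The ratio equals the posterior density at $\theta_a$ divided by the prior density there. Its logarithm is therefore at most
$$
\tfrac12\log(1+N(a)/s)+\tfrac12Z_a^2.\tag{11}
$$
Given $\theta$, the sum of (11) over the arms has mean at most $n$. Hence $I(\theta;\mathcal H)\le J+n$.

Also $I(\theta;\mathcal H)\le nJ$, because $n$ independent round-robin runs suffice to simulate any algorithm. We may thus assume that $x$ is small and $n$ is large in terms of $\varepsilon$.

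**Choosing a center.** Let $\Theta$ be the multiset of means. Given $\Theta$, we are in the setting of Section 3, and Lemma 3.1(a) gives
$$
c_n\,\mathbb ED\le I(\theta;Y\mid\Theta)\le J.\tag{12}
$$
Let $\theta'$ be an independent uniform reshuffling of $\theta$, and let $Y'$ be a fresh round-robin observation of $\theta'$. Draw $c$ from the conditional law of $\theta'_n$ given $Y'_{<n}$. Then $I(\theta;c,Y)\le2J$. Given $(\Theta,c)$, the vector $\theta$ is still a uniform arrangement of $\Theta$. Take the center $Q=\mathcal N(c,1)$. We claim that
$$
\mathbb E\bar d\lesssim x.\tag{13}
$$

Write $d(u,v)=1\wedge s\mathsf H^2(\mathcal N(u,1),\mathcal N(v,1))$. The terms $I(\theta'_a;Y'_a\mid Y'_{<a})$ sum to $J$. They are nonincreasing by exchangeability, so the last is at most $x$. Given $Y'_{<n}$, the variables $c$ and $\theta'_n$ are independent with the same law. The triangle inequality through the conditional law of $Y_n'$, together with (6), gives $\mathbb E\,d(\theta'_n,c)\lesssim x$.

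Lemma 3.1(b) and (12) give $\mathbb E\,d(\theta'_a,\theta'_n)\lesssim x$ for every $a$. One more triangle inequality proves (13).

**Choosing a reference law.** Let $K=C_\varepsilon/\varepsilon\ge2$, with $C_\varepsilon$ from Proposition 3.8, and let $\mathcal B=\{\bar d>1/K\}$. By (13), $\Pr(\mathcal B)\lesssim Kx$. For small $x$ and large $n$, the entropy of $\mathbf 1_{\mathcal B}$ is therefore at most $\varepsilon J\log(1/x)$. It remains to bound $I(\theta;\mathcal H\mid c,Y,\mathbf 1_{\mathcal B})$. We use the variational formula with a product prior on the means.

On $\mathcal B$, use the priors $\mathcal N(Y_a,1/s)$. By (11), this event contributes at most $n\Pr(\mathcal B)\lesssim KJ$.

Off $\mathcal B$, use the priors $(1-x)\delta_c+x\,\mathcal N(Y_a,1/s)$. Let $L(a)$ be the likelihood ratio of the rewards of arm $a$ under $\theta_a$ against $c$. By (11) and $\log y\le\log(1/x)+xy$, arm $a$ contributes at most
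$$
\min\Big\{\log L(a),\ \frac32\log\frac1x+\frac12Z_a^2\Big\}+2x+\frac x2\Big(1+\frac{N(a)}s\Big).
$$
The last two terms sum to at most $3J$ over the arms. The variable $Z_a$ is independent of $(\theta,c,\mathcal H)$. By Jensen's inequality, we may therefore replace the first term by $r\wedge\log L(a)$, where $r=\frac32\log\frac1x+\frac12$.

**Summing over labels.** Condition on $(\Theta,c)$ outside $\mathcal B$. Let $\vartheta_k$ be the mean of label $k$, and put $W_k=L(\sigma(k))=d\mathbb P/d\mathbb Q_k$. If $t_k\le Ks$ and $s(\vartheta_k-c)^2\le1$, then
$$
\mathbb E\log W_k=t_k(\vartheta_k-c)^2/2\lesssim Kd_k.
$$
Every other label has $t_k>Ks$ or $d_k\gtrsim1$, so there are $O(n/K)$ of them. For these labels, (5) and (10) give
$$
\mathbb E[r\wedge\log W_k]\le C(d_k+\bar d)\log K+r\,\mathbb P(W_k>K).
$$
Since $\mathbb Q_k(W_k>K)\le\mathbb P(W_k>K)/K$, Proposition 3.8 gives
$$
(1-\varepsilon)\,\mathbb P(W_k>K)\le D_k+\varepsilon d_k+\varepsilon K\bar d.
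$$
The sum of $\mathbb E[r\wedge\log W_k]$ over all labels is thus at most
$$
r\big((1+O(\varepsilon))D+O(\varepsilon)\,n\bar d\big)+O(K)\,n\bar d.
$$
Take expectations using (12) and (13), and collect terms:
$$
I(\theta;\mathcal H)\le\Big(\frac32+O(\varepsilon)\Big)J\log\frac nJ+O(K)J.
$$
Rescaling $\varepsilon$ completes the proof. ∎

## B Proof of Lemma 3.7

Write $P=P_k$, $h=h_k$, $d=d_k$ and $\rho=dP/dQ$, so that $sh\le4d$. Expectations of functions of a sample list under $P$ or $Q$ refer to $P^{(s)}$ or $Q^{(s)}$. Let $A=4\vee(64/\varepsilon)$, and put
$$
g=\sum_{i\le\nu}\log(\rho(X_i)\wedge A).
$$
Lemma 3.6(b) gives $s\beta\le\mathbb E_Pg+\varepsilon d$. We may assume $\mathbb E_Pg\ge0$, since otherwise there is nothing to prove. By (5), $\mathbb E_Pg\le C_\varepsilon d$.

**Truncating $g$.** We have $|\log(\rho\wedge A)|\le2\sqrt A\,|1-\rho^{-1/2}|$ and $\mathbb E[\nu(\nu-1)]\le s^2$. Hence
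$$
\mathbb E_Pg^2\le4Ash+(\mathbb E_Pg)^2\le C_\varepsilon d.
$$
Since $(g-B)_+\le g^2/(4B)$, some $B>0$ depending only on $\varepsilon$ satisfies $\mathbb E_P(g-B)_+\le\varepsilon d$. Put $G=e^{g\wedge B}$. The variational formula for KL divergence gives
$$
s\beta\le\mathbb E_P\log G+2\varepsilon d\le D_k+\mathbb E_R[G-1]+2\varepsilon d.\tag{14}
$$

**Passing from $R$ to $Q^{(s)}$.** We have $\mathbb E_QG\le\mathbb E_Qe^g\le1$. Also
$$
\mathbb E_Q\sqrt{\rho\wedge A}\ge1-\tfrac h2-\tfrac12P(\rho>A)\ge1-\tfrac52h,
$$
so $\mathbb E_Q(e^{g/2}-1)^2\le5sh$. Because $|G-1|\le(1+e^{B/2})|e^{g/2}-1|$, it follows that $\mathbb E_Q(G-1)^2\le C_\varepsilon d$.

Write $w=\sqrt{dR}-\sqrt{dQ^{(s)}}$, so that $dR-dQ^{(s)}=w^2+2w\sqrt{dQ^{(s)}}$. By (6), $\int w^2\le2\bar d$. The Cauchy–Schwarz inequality now gives
$$
\mathbb E_R[G-1]\le2e^B\bar d+2\sqrt{2\bar d\;\mathbb E_Q(G-1)^2}\le\varepsilon d+C_\varepsilon\bar d.
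$$
Insert this into (14) and replace $\varepsilon$ by $\varepsilon/3$. ∎
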